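# The Price of Data-Independent Coarsening for IPW Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse IPW (CIPW) estimators, due to Kalavasis, Mehrotra, and Zampetakis (COLT 2024), handle extreme and inaccurate propensity scores by merging covariates. Suppose that expected outcomes are $L$-Lipschitz, that the covariates fall into $k$ cells of diameter $\alpha$ with constant overlap in each, and that coarse propensity scores are available to accuracy $\varepsilon$. Coarsening to those cells gives RMSE $O(\alpha L+\varepsilon+1/\sqrt n)$. We determine the cost of not knowing the cells.

For covariates in $\ell_p^d$ and $k$ above a constant, we prove a lower bound for every coarsening that is chosen without data and keeps at least half of the sample. Until the RMSE reaches a constant, the term $\alpha L$ grows by a factor of order $\sqrt{1+\min\{d,\log k\}/\lambda}$ for $p=2$ and $\sqrt{1+d/\lambda}$ for $p=\infty$, where $\lambda=O(\log n)$ is explicit. The same bounds hold for coarsenings learned from $m$ covariate–treatment pairs when $k\ge (mn)^2$. Data-independent noise matches the bounds for every $p$, apart from a logarithmic gap when $2<p<\infty$ and $k<n$. For a general norm and constant $k\geq 2$, data can be dispensed with at constant cost if and only if the norm embeds into $\ell_{3/4}$ with constant distortion.

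## 1 Introduction

In an observational study, a unit with covariates $x\in\mathbb R^d$ is treated with probability $e(x)$, its *propensity score*, and reveals only one of its potential outcomes $Y(0),Y(1)$. Inverse propensity weighting (IPW) estimates the average treatment effect $\tau=\mathbb E[Y(1)-Y(0)]$ by dividing each outcome by the probability of observing it. It breaks down near *outliers*, the covariates whose scores are close to 0 or 1.

Kalavasis, Mehrotra, and Zampetakis [KMZ24] propose to merge covariates into cells and to weight by the treatment probability of each cell. They call a partition *good-local* if its cells have diameter at most $\alpha$ and treatment probabilities bounded away from 0 and 1. With $L$-Lipschitz expected outcomes, $\varepsilon$-accurate scores, and $n$ samples, such a partition has root-mean-squared error (RMSE)
$$O(\Delta+\alpha L),\qquad\text{where}\qquad \Delta:=\varepsilon+1/\sqrt n .$$
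The partition depends on the unknown distribution, which raises two issues.

**Issue I: Fixing the Partition in Advance.** A coarsening chosen before any data is collected would be the simplest remedy. Lemma 1.6 of [KMZ24] shows that every fixed nontrivial partition has constant error on some distribution. However, that lemma does not bound the Lipschitz constant, and it does not cover the *fractional* partitions used by their algorithm, which split a covariate among several cells.

> **Q1.** With Lipschitz outcomes, can a data-independent coarsening achieve RMSE $O(\Delta+\alpha L)$?

**Issue II: Learning the Partition.** Lemma 1.5 of [KMZ24] shows that a good-local partition with many cells cannot be learned. Their algorithm therefore assumes that outliers are sparse and isolated. This lemma only excludes recovering a partition with exactly the promised parameters, and some other partition might estimate $\tau$ equally well.

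> **Q2.** If a good-local partition is only known to exist, what RMSE can coarsening achieve?

### 1.1 Our Main Result: The Cost of an Unknown Partition

We assume only what the bound $O(\Delta+\alpha L)$ needs. Throughout, $\beta\in(0,1/8]$ is a fixed constant.

**Assumption 1 (Lipschitzness).** For $t\in\{0,1\}$, the function $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ is $L$-Lipschitz.

**Assumption 2 (A Good-Local Partition Exists).** Up to a set of probability zero, the covariates can be partitioned into at most $k$ cells $C$ of diameter at most $\alpha$, each with $e(C)(1-e(C))\ge\beta$. Here $e(C)=\Pr[T=1\mid X\in C]$, and $k=\infty$ allows countably many cells.

A *CIPW procedure* chooses a fractional partition from $m$ covariate–treatment pairs and evaluates the CIPW estimator on $n$ fresh samples. It may discard at most half of the sample on average. As in [KMZ24], an oracle supplies the scores of its cells to accuracy $\varepsilon$. Section 3 has the definition. For the $\ell_p$ norm, put
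$$q=\min\{p,2\},\qquad h=\min\{d,\log k\},\qquad \Gamma=h^{1/p}d^{1/q-1/p},\qquad \lambda=\log\Big(3+\frac{\min\{1,\alpha L\Gamma\}}{\Delta}\Big).$$

**Informal Theorem 1.1.** *Suppose Assumptions 1 and 2 hold in $\ell_p^d$ and $k$ exceeds an absolute constant. Every CIPW procedure with $(mn)^2\le k$, and so every data-independent one, has worst-case RMSE at least of order*
$$\mathcal R:=\min\Big\{1,\ \Delta+\alpha L\Big(1+\frac{\Gamma}{\lambda^{1/q}}\Big)\Big\}.$$
*A data-independent procedure attains $O(\mathcal R)$ if $p\le2$, or $p=\infty$, or $k\ge n$.*

The lower bound that [KMZ24, Theorem D.1] gives in this setting is $\Omega(\min\{1,\alpha L\})$, which involves neither $d$ nor $k$. Table 1 shows some cases of our results.

| Norm | Large constant $k$, no data | Constant $k$, $m=n$ | $k=\infty$, any finite $m$ |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | $1$ | $1$ | $1+(d/\lambda)^{1/p}$ |
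| $\ell_\infty$ | $1+\sqrt{d/\lambda}$ | $1$ | $1+\sqrt{d/\lambda}$ |

*Table 1: An entry $F$ means that the best CIPW procedure has worst-case RMSE $\Theta(\min\{1,\Delta+F\alpha L\})$. The middle column uses Proposition 1.2.*

The answer to **Q1** depends on the norm.

- **For $p\le2$, data is often unnecessary.** Suppose $\alpha L\ge n^c\Delta$ for a constant $c>0$. If $k\le n^4$, a data-independent procedure attains $O(\Delta+\alpha L)$. If $k\ge n^4$, the lower bound applies with $m=n$. In both cases, $n$ training samples improve the worst-case RMSE by at most a constant factor.
- **For $p>2$, data is necessary.** For example, take $p=\infty$, a large constant $k$, $\varepsilon=0$, $\alpha L=1/\sqrt n$, and $2\le d\le n$. The optimal RMSE is $\Theta(1/\sqrt n)$ with $n$ training samples and $\Theta(\sqrt{d/(n\log d)})$ without them.

The last column answers **Q2**. With no bound on $k$, the loss is polynomial in the dimension, and no finite training sample reduces it.

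### 1.2 Other Contributions

**Learning With Few Cells.** When $k$ is small, data removes the dimension in every norm, without sparsity or isolation.

**Proposition 1.2.** *Under Assumptions 1 and 2 in any norm, there is a CIPW procedure with $m\ge1$ training samples and worst-case RMSE $O(\Delta+\alpha L\log(2k)+k/m)$.*

**Which Norms Need Data?** Let $\mathbb X$ be a finite-dimensional normed space. Take the best worst-case RMSE of a data-independent CIPW procedure for $k=2$, and divide it by $\Delta+\alpha L$. Let $\Pi(\mathbb X)$ be the supremum of this ratio over $n,\varepsilon,\alpha,L$. Let $c(\mathbb X)$ be the infimal distortion of a linear embedding of $\mathbb X$ into $\ell_{3/4}$.

**Theorem 1.3 (General Norms).** *With constants independent of $\mathbb X$,*
$$\Omega\big(c(\mathbb X)^{1/8}\big)\le\Pi(\mathbb X)\le O\big(c(\mathbb X)\big).$$
*For every finite $k\ge2$, a data-independent procedure has worst-case RMSE $O(\Delta+c(\mathbb X)\,\alpha L\log^{4/3}k)$.*

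By [AKR18], the norms with bounded $c(\mathbb X)$ are exactly those whose distances can be approximated within a constant factor from sketches of constant size.

### 1.3 Related Work

*Fixed coarsenings* underlie coarsened exact matching [IKP12] and matching by random hyperplanes [DAH24]. Recent work analyzes the bias of a given discretization [ON26, Liu26]. D'Amour et al. [DDFLS21] suggest modifying covariates to restore overlap in high dimension. We know of no earlier dimension-dependent lower bound over all fractional coarsenings.

*Sketching and hashing* exhibit the same exponents. The quantity $d^{1-2/p}$ is the classical sketching lower bound for $p>2$ [SS02, BJKS04], and $d^{1-2/p}\log^{2/p}(1/\delta)$ appears in bounds for linear sketches with failure probability $\delta$ [GW18]. Our trade-off for $p\le2$ parallels that of locality-sensitive hashing [MNP07, OWZ14]. Lemma 5.3 adapts the direct-sum method of [BJKS04], with the prefix–suffix conditioning used in [BBCR10] and the conditioning on an event used in [Raz98]. We need a version for unbounded labels that single out one point among exponentially many.

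*Differential privacy* supplies the ideas for our upper bounds. Our stability condition is Rényi privacy of order two [Mir17]. Generalized Gaussian noise is studied in [GZ21], and Proposition 1.2 uses the exponential mechanism [MT07]. Mechanisms without a logarithmic loss in $\ell_\infty$ were found in [DK22, GKM21] for approximate privacy. We give a short construction for the condition needed here.

## 2 Preliminaries

**Causal Inference Setup.** A unit $(X,T,Y(0),Y(1))$ has covariates $X\in\mathbb R^d$, treatment $T\in\{0,1\}$, and outcomes in $[-1,1]$. We observe $(X,T,Y)$ with $Y=Y(T)$. An *instance* is a distribution of units that satisfies Assumptions 1 and 2, has $e(x)=\Pr[T=1\mid X=x]\in(0,1)$, and is unconfounded, meaning that $T$ is independent of $(Y(0),Y(1))$ given $X$.

**Conventions.** We take $n\ge16$ and $0\le\varepsilon\le1/4$, so $\Delta\le1/2$. Logarithms are natural, and implicit constants depend only on $p$ and $\beta$. We write $\mathbb E[f;E]$ for $\mathbb E[f\mathbf 1_E]$. We specify Lipschitz functions only on the support of $X$, since they extend to $\mathbb R^d$ with the same constant and bounds.

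## 3 Coarse IPW Procedures

A *fractional partition* is a Markov kernel $K$ that gives a unit with covariates $x$ a random label $S\sim K_x$. Labels lie in a standard Borel space that contains a null label $N$. The *coarse propensity score* is $e(S)=\Pr[T=1\mid S]$.

**Definition 1 (CIPW Procedure).** A procedure receives all parameters, the exact function $e(\cdot)$, random bits, and $m$ independent copies of $(X,T)$. It outputs a fractional partition $K$ and a clipping level $\eta\in[0,1/2]$. It is *data-independent* if $m=0$.

An oracle then supplies scores $\hat e(S)$ with $|\hat e(S)-e(S)|\le\varepsilon$. Let $\tilde e(S)$ be $\hat e(S)$ clipped to $[\eta,1-\eta]$. On $n$ fresh, independently labeled units, the estimate is
$$\hat\tau=\frac1{|\{i:S_i\ne N\}|}\sum_{i:S_i\ne N}\Big(\frac{T_iY_i}{\tilde e(S_i)}-\frac{(1-T_i)Y_i}{1-\tilde e(S_i)}\Big),$$
or zero if all labels are null. We require $Z:=\Pr[S\ne N]\ge1/2$ on every instance. The *risk* is the supremum of $\mathbb E[(\hat\tau-\tau)^2]^{1/2}$ over instances and oracles.

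The choice $\eta=0$ gives the fractional CIPW estimator of [KMZ24]. The requirement $Z\ge1/2$ corresponds to the bound on the null mass in their Lemma 1.4. We place no condition on the number, shape, or diameter of the procedure's cells.

Quantities conditioned on $S$ are computed with the instance and $K$ held fixed. Other probabilities include the procedure's randomness. We also write $K_x$ for a density with respect to a common measure. One exists in all our constructions, and in our lower bounds, which use countably many covariates.

## 4 Main Result and Overview of Its Proof

**Theorem 4.1 (Main Result).** *There is an absolute constant $k_0$ such that the following holds in $\ell_p^d$ for all $p\in[1,\infty]$ and $k_0\le k\le\infty$.*

1. *Every CIPW procedure with $(mn)^2\le k$ has risk $\Omega(\mathcal R)$.*
2. *If $p\le2$, or $p=\infty$, or $k\ge n$, then some data-independent procedure has risk $O(\mathcal R)$. In the remaining case, one has risk $O(\lambda^{1/p}\mathcal R)$. These procedures use neither the function $e(\cdot)$ nor the null label.*

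### 4.1 Technical Overview

A CIPW estimator effectively replaces each unit by a *donor*, a treated unit with the same label. Our hard instance gives each outlier one nearby *partner* that can serve as its donor. It also contains distant *decoys*, distributed exactly like partners.

**Stage 1 (From Small Risk to Identification).** Small variance and robustness to the oracle force the partner to put non-negligible probability on the outlier's label. Small bias forces the partner to put more probability on that label than almost every possible decoy does.

**Stage 2 (Identification Is Impossible).** The first property bounds the information that the label carries about the displacement between outlier and partner. This information is spread over all coordinates. The decoys differ from the partner only in a hidden block of about $h$ coordinates, and the label says too little about that block to exclude them.

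**Stage 3 (Matching the Bound).** We add noise so that nearby covariates have similar label distributions. Every good-local partition then passes its overlap on to the labels, although we never find that partition.

### Additional Remarks

The lower bound concerns CIPW procedures, which choose their partitions without seeing outcomes. It is not a bound for arbitrary estimators. It is consistent with the main theorem of [KMZ24], whose sparsity and isolation assumptions are not imposed here.

The upper bounds take the oracle as given and make no claim about computation. If the covariate marginal and an $\varepsilon$-accurate function $\hat e(x)$ are known, then $\mathbb E[\hat e(X)\mid S]$ is a valid oracle. For large $k$ the oracle is a substantive assumption: without knowledge of the scores, consistent estimation over $k$ categories requires $k=o(n\log n)$ [ZBHK24].

## 5 Proof of the Lower Bound

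### 5.1 Consequences of Small Risk

All instances in this section have $Y(0)=0$. Let
$$\hat\tau_0=\frac1n\sum_{i:S_i\ne N}\frac{T_iY_i}{\tilde e(S_i)}.$$
Then $\hat\tau_0=\hat Z\hat\tau$, where $\hat Z\in[0,1]$ is the fraction of non-null labels and $\mathbb E\hat Z=Z$. So a procedure with risk at most $R$ satisfies
$$|\mathbb E\hat\tau_0-\tau Z|\le R,\qquad\text{and}\qquad \mathbb E\hat\tau_0^2\le R^2\ \text{ if }\tau=0.\tag{1}$$

**Lemma 5.1 (Baseline).** *For all $m$, $k$, and norms, every CIPW procedure has risk $\Omega(\Delta+\min\{1,\alpha L\})$.*

*Proof.* Take a single covariate with score $1/4$, and let the oracle return $1/4+\varepsilon$. With $Y(1)=1$, (1) gives $R\ge Z\varepsilon/(1/4+\varepsilon)\ge\varepsilon$. With $Y(1)$ a fair sign, it gives $R^2\ge Z/(4n)$.

For the last term we use the example of [KMZ24, Theorem D.1]. Take two equally likely covariates at distance $\alpha$. One has score $1/2$ and $Y(1)=0$. The other has score $1/(2n)$ and $Y(1)=\min\{1,\alpha L\}$. Then $\hat\tau=0$ with probability at least $1/2$, while $\tau=\min\{1,\alpha L\}/2$. ∎

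Now fix a lattice $\Lambda$. Let $e=\Delta^3$ on $\Lambda$ (the outliers) and $e=1/2$ elsewhere (the *inliers*). Draw a unit $X$ and its label $S$, and put
$$\mathcal E=\{S\ne N\},\qquad \iota(S)=\Pr[X\text{ is an inlier}\mid S].$$
Given $S$, draw the *donor* $X'$ independently from the law of an inlier with label $S$. If $\iota(S)=0$, there is no donor and functions of $X'$ are set to zero.

**Lemma 5.2 (Donors).** *Suppose the risk is at most $R$, where $R\ge\Delta$. For every finitely supported covariate distribution that satisfies Assumption 2 with these scores:*

1. *If $\Delta^2\le s\le1/4$, then $\Pr[\mathcal E,\ \iota(S)<s]\le3R\sqrt s/\Delta$.*
2. *If $\mu$ is $L$-Lipschitz and $|\mu|\le1$, then $\big|\mathbb E[\mu(X');\mathcal E]-Z\,\mathbb E\mu(X)\big|\le12R$.*

*Proof.* Let the oracle return $e(S)+\varepsilon$. Since $e(S)\le1/2$, we have $\tilde e(S)\ge\min\{e(S)+\varepsilon,1/2\}\ge e(S)$. The law of $(K,\eta)$ does not depend on the outcomes. Applying (1) with $Y(1)=1$, and then with $Y(1)$ a fair sign, gives
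$$\mathbb E\Big[1-\frac{e(S)}{\tilde e(S)};\mathcal E\Big]\le R,\qquad \mathbb E\Big[\frac{e(S)}{\tilde e(S)^2};\mathcal E\Big]\le nR^2.\tag{2}$$
Both integrands are nonnegative.

*Part 1.* Call the event in question $F$. On $F$, we have $e(S)\le s/2+\Delta^3\le s$. If $\varepsilon\le1/\sqrt n$, then (2) and Cauchy–Schwarz give
$$\Pr[F]\le R+\mathbb E[e(S)/\tilde e(S);F]\le R+R\sqrt{sn}\le R+2R\sqrt s/\Delta.$$
Otherwise, use $1-e(S)/\tilde e(S)\ge\varepsilon/(s+\varepsilon)$ on $F$ to get $\Pr[F]\le R+Rs/\varepsilon\le R+2R\sqrt s/\Delta$. Finally, $\sqrt s/\Delta\ge1$.

*Part 2.* Set $Y(1)=\mu(X)$ and $\bar\mu(S)=\mathbb E[\mu(X)\mid S,T=1]$. Then $\mathbb E\hat\tau_0=\mathbb E[\bar\mu(S)e(S)/\tilde e(S);\mathcal E]$. By (1) and (2), $\mathbb E[\bar\mu(S);\mathcal E]$ is within $2R$ of $Z\,\mathbb E\mu(X)$.

If $\iota(S)\ge\Delta^2$, a treated unit with label $S$ is an outlier with probability at most $2\Delta$. Hence $|\bar\mu(S)-\mathbb E[\mu(X')\mid S]|\le4\Delta\le4R$. By Part 1, the remaining non-null labels contribute at most $6R$. ∎

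### 5.2 An Information Inequality

Let $M\ge2$, $0<\theta\le1/2$, and let $b$ divide $d'$. Draw the following independently:

- a uniform point $A\in\mathbb Z_M^{d'}$;
- a vector $U\in\{0,1\}^{d'}$ with independent Bernoulli$(\theta)$ coordinates;
- a block $I$, uniform among the $d'/b$ consecutive blocks of $b$ coordinates.

Put $B=A+U$ and $\varrho=\exp(-6b)/384$.

**Lemma 5.3 (Locating a Partner).** *Let $(P_v)$ and $(P'_v)$ be probability densities indexed by $v\in\mathbb Z_M^{d'}$, let $\xi\ge0$, and draw $S\sim P_A$. Let each set $H_I(S,B_{-I})\subseteq\mathbb Z_M^I$ contain at most a $\varrho$ fraction of $\mathbb Z_M^I$. If*
$$\Pr\big[P'_B(S)\ge\exp(-\xi)P_A(S)\ \text{ and }\ B_I\in H_I(S,B_{-I})\big]\ge1/3,$$
*then $\theta d'\le16M^2(\xi+3)$.*

*Proof.* Let $E=\{P'_B(S)\ge\exp(-\xi)P_A(S)\}$, and let $\nu$ be the joint law conditioned on $E$. The block $I$ remains uniform and independent under $\nu$.

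Write $\mathsf D(\cdot\mid\cdot)$ for conditional relative entropy under $\nu$. The reference law is product Bernoulli$(\theta)$ for coordinates of $U$, and uniform for coordinates of $B$. By convexity, further conditioning cannot decrease $\mathsf D$.

*Step 1 (Total information).* The law $\nu$ has density at most 3 with respect to the original law, in which $U$ is independent of $(A,S)$. It has density at most $3\exp(\xi)$ with respect to the law that draws $S\sim P'_B$ instead, in which $U$ is independent of $(B,S)$. Therefore
$$\mathsf D(U\mid A,S)+\mathsf D(U\mid B,S)\le\xi+2\log3\le\xi+3.$$
Let $V_j=(S,A_{<j},B_{>j})$. It is a function of $(A,S,U_{>j})$, and also of $(B,S,U_{<j})$. Expand the first term by the chain rule in decreasing order and the second in increasing order. This gives
$$\sum_j\big(\mathsf D(U_j\mid A_j,V_j)+\mathsf D(U_j\mid B_j,V_j)\big)\le\xi+3.\tag{3}$$

*Step 2 (One coordinate).* We claim that
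$$\mathsf D(B_j\mid V_j)\le\frac{16M^2}\theta\big(\mathsf D(U_j\mid A_j,V_j)+\mathsf D(U_j\mid B_j,V_j)\big).\tag{4}$$
Fix the value of $V_j$, and let $\Sigma$ be the sum in parentheses at this value. Let $f^2$ and $g^2$, with $f,g\ge0$, be the densities of $A_j$ and $B_j$ relative to the uniform law. Below, $v$ is uniform on $\mathbb Z_M$ and $u$ is an independent Bernoulli$(\theta)$ variable.

The two terms of $\Sigma$ are the relative entropies of the law of $(A_j,U_j)$ from the laws with densities $f(v)^2$ and $g(v+u)^2$. Relative entropy dominates the squared $L_2$ distance between square roots of densities. The triangle inequality therefore gives
$$2\Sigma\ge\mathbb E\big(f(v)-g(v+u)\big)^2\ge\theta(1-\theta)\,\mathbb E\big(g(v+1)-g(v)\big)^2,$$
where the second inequality minimizes over each value $f(v)$.

Let $\omega=\max g-\min g$. Then $\omega^2\le M^2\,\mathbb E(g(v+1)-g(v))^2\le4M^2\Sigma/\theta$. Since $\mathbb Eg^2=1$, we have $|g-1|\le\omega$. Hence
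$$\mathbb E[g^2\log g^2]\le\mathbb E(g^2-1)^2\le\omega^2\,\mathbb E(g+1)^2\le4\omega^2.$$
Averaging over $V_j$ proves (4).

*Step 3 (One block).* Let $V_I=(S,A_{<I},B_{>I})$. For each block,
$$\mathsf D(B_I\mid V_I)=\sum_{j\in I}\mathsf D(B_j\mid S,A_{<I},B_{>j})\le\sum_{j\in I}\mathsf D(B_j\mid V_j).$$
By (3) and (4),
$$\mathbb E_I\,\mathsf D(B_I\mid V_I)\le\frac b{d'}\cdot\frac{16M^2(\xi+3)}\theta.\tag{5}$$

*Step 4 (The block is predictable).* Let $\tilde H_I(V_I)$ consist of the points that lie in $H_I(S,(A_{<I}+U_{<I},B_{>I}))$ with probability at least $1/6$ over a fresh $U_{<I}$. By Markov's inequality, it contains at most a $6\varrho$ fraction of $\mathbb Z_M^I$.

Under the original law and given $I$, the vector $U_{<I}$ is independent of $(V_I,B_I)$. So $\Pr[B_I\in H_I\setminus\tilde H_I]\le1/6$, and therefore
$$\nu(B_I\in\tilde H_I)\ge\Pr[E,\ B_I\in\tilde H_I]\ge1/6.$$
Data processing now gives $\mathbb E_I\,\mathsf D(B_I\mid V_I)\ge\frac16\log\frac1{6\varrho}-\log2=b$. Comparing with (5) proves the lemma. ∎

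### 5.3 Proof of Theorem 4.1(1)

Let $R$ be the larger of the risk and $\Delta$, and assume that it is finite. By Lemma 5.1, it suffices to show that $R=\Omega(\min\{1,\alpha L\Gamma/\lambda^{1/q}\})$. Put
$$\delta=10^{-3},\qquad s=(\delta\Delta/R)^2,\qquad \xi=\log\frac1{\delta s}>20.$$
If $R\ge\min\{1,\alpha L\Gamma\}$, we are done. Otherwise $\xi=O(\lambda)$, and it is enough to prove
$$R=\Omega\big(\min\{1,\alpha L\Gamma/\xi^{1/q}\}\big).\tag{6}$$
By Lemma 5.1 again, we may assume that $\Gamma/\xi^{1/q}$ exceeds a large constant.

**Parameters.** Set
$$b=\min\{d,\lfloor(\log k)/24\rfloor\}=\Theta(h),\qquad Q=\lceil1/(\delta\varrho)\rceil,\qquad J=1+\lfloor mn/\delta\rfloor.$$
We have $Q=O(k^{1/4})$ and $J=O(\sqrt k)$, so $2QJ\le k$ when $k_0$ is large. Since $Q=O(\exp(6b))$ and $b\geq1$, there is an absolute constant $c_0>0$ with $2Q^2(24c_0)^{b/2}\le\delta/2$. Choose the other parameters as follows.

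- If $p\le2$, let $d'=b$, $M=\lceil1/c_0\rceil$, and $\theta=32M^2\xi/b$.
- If $p>2$, let $d'=b\lfloor d/b\rfloor$, $M=\lfloor\sqrt{d'/(64\xi)}\rfloor$, and $\theta=1/2$.

In both cases,
$$\theta d'\ge32M^2\xi.\tag{7}$$
Define a mesh $w$ and a separation $r$ by
$$w=\frac\alpha{3(\theta d')^{1/p}},\qquad r=\frac{c_0wMb^{1/p}}2=\Theta\big(\alpha\Gamma/\xi^{1/q}\big).$$
Because $\Gamma/\xi^{1/q}$ is large, we have $\theta\le1/2$, $M\ge1/c_0$, and $r\ge3\alpha$.

**Construction.** Let $\Lambda=w\mathbb Z^d$. Map $\mathbb Z_M^{d'}$ into $\mathbb Z^d$ by applying $v\mapsto\min\{v,M-v\}$ to each coordinate and padding with zeros. Call this map $\phi$.

A *gadget* with offset $o\in\Lambda$ is drawn as follows. Draw $I$ and $U$ as in Section 5.2. Draw points $A^1,\dots,A^{2Q}$ that share one uniform value outside $I$ and are independent and uniform on $I$. With $\mathbf e_1$ the first basis vector, place

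- outliers at $x_i=o+w\phi(A^i)$ for $i\le Q$, and
- inliers at $y_i=o+w\phi(A^i+U)+(w/2)\mathbf e_1$ for $i\le2Q$.

For $i\le Q$, the point $y_i$ is the partner of $x_i$. The other inliers are decoys.

Call the gadget *valid* if $U$ has at most $2\theta d'$ ones and the inliers are pairwise at distance at least $r$. The first condition implies $\|x_i-y_i\|_p\le\alpha$. It fails with probability at most $\exp(-\theta d'/3)\le\delta/2$.

For the second condition, two inliers are within $c_0wM$ in a given coordinate of $I$ with probability at most $2(2c_0M+1)/M\le6c_0$. They are this close in more than $b/2$ coordinates of $I$ with probability at most $(24c_0)^{b/2}$. Otherwise their distance is at least $r$. By a union bound, the gadget is valid with probability at least $1-\delta$.

The instance consists of $J$ independent gadgets, each conditioned on validity, at fixed offsets that keep them at distance at least $r$. Covariates are uniform on the $3QJ$ points. The pairs $\{x_i,y_i\}$ and the single decoys form $2QJ\le k$ cells with scores in $[1/4,1/2]$, so Assumption 2 holds.

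Let $\operatorname{sg}=1$ on outliers and partners, and $\operatorname{sg}=-1$ on decoys. With $a=\min\{1,Lr/4\}$, the function $a\cdot\operatorname{sg}$ is $L$-Lipschitz and has mean $a/3$. We show that $R>\delta a$, which is (6).

Suppose instead that $R\le\delta a$. Then $1/n\le\Delta^2\le s\le1/4$. Averaging Lemma 5.2 over the instance gives
$$\Pr[\mathcal E,\ \iota(S)<s]\le3\delta,\qquad \mathbb E[\operatorname{sg}(X');\mathcal E]\ge1/6-12\delta.\tag{8}$$

*Step 1 (Outliers often choose their own partners).* Call a gadget *seen* if it contains a training point. Seen gadgets have total mass at most $m/J\le\delta s$. Given which gadgets are seen, the unseen ones keep their original law and are independent of $K$. We split the expectation in (8) into four cases.

1. *The unit $X$ is an inlier.* On this event, $(X',S)$ and $(X,S)$ have the same law. The inliers of an unseen gadget are exchangeable, and half of them are decoys. So only seen gadgets contribute, and they contribute at most $\delta$.
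2. *The unit is an outlier and its donor is in a seen gadget.* For every inlier $y$,
$$\Pr[X'=y\mid S]=\Pr[X=y\mid S]/\iota(S).\tag{9}$$
By (8), this case contributes at most $3\delta+\delta s/s=4\delta$.
3. *The unit is an outlier and its donor is in an unseen gadget, but is not its partner.* Permute the points $A^i$ of the donor's gadget, fixing the unit's own point if it belongs to that gadget. This preserves the gadget's law, the unit's location, and the set of inliers. So all candidate donors in that gadget are equally likely. At least half of them are decoys, so the contribution is at most zero.
4. *The unit is an outlier in an unseen gadget and its donor is its partner.* By (8) and the first three cases, this occurs together with $\mathcal E$ with probability at least $1/6-17\delta$.

Outliers have mass $1/3$. Condition on $X$ being an outlier in an unseen gadget. By (8), with probability at least $1/2-60\delta$, its donor is its partner and $\iota(S)\ge s$.

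*Step 2 (The label locates the partner).* Let $x$ be this outlier and $y$ its partner. Let $G$ count the decoys $y'$ of the same gadget with $K_{y'}(S)\ge K_y(S)$. All points have equal mass. So by (9), when $\iota(S)\ge s$, the conditional probability that the donor is $y$ is at most
$$\Psi=\min\Big\{\frac{K_y(S)}{sK_x(S)},\ \frac1{1+G}\Big\}\in[0,1].$$
We can therefore fix $K$, an offset, and the outlier's index so that $\mathbb E\Psi\ge1/2-60\delta$. The expectation is over a valid gadget and $S\sim K_x$. Dropping the conditioning on validity leaves $\mathbb E\Psi\ge1/2-61\delta$.

We are now in the setting of Lemma 5.3, with
$$P_v=K_{o+w\phi(v)},\qquad P'_v=K_{o+w\phi(v)+(w/2)\mathbf e_1}.$$
Put $v$ in $H_I(S,B_{-I})$ if at most a $\varrho$ fraction of all $v'\in\mathbb Z_M^I$ satisfy $P'_{(v',B_{-I})}(S)\ge P'_{(v,B_{-I})}(S)$. Applying this definition to the member with the smallest value shows that $H_I$ contains at most a $\varrho$ fraction of $\mathbb Z_M^I$.

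On the block $I$, the decoys' torus coordinates are uniform, independent of each other, and independent of $(A,U,S)$. If $B_I\notin H_I$, then $G$ stochastically dominates a Binomial$(Q,\varrho)$ variable. In that case the conditional mean of $1/(1+G)$ is at most $1/(Q\varrho)\le\delta$. Also, if $P'_B(S)<\exp(-\xi)P_A(S)$, then $\Psi\le\delta$.

Hence the event in Lemma 5.3 has probability at least $1/2-63\delta>1/3$. The lemma gives $\theta d'\le16M^2(\xi+3)$, contradicting (7). ∎

## 6 Proofs of the Upper Bounds

### 6.1 Robust RMSE of Stable Partitions

For $\xi\ge1$, call a fractional partition $K$ *$\xi$-stable* if it never outputs the null label and
$$\int K_x^2/K_y\le\exp(\xi)\qquad\text{whenever }\|x-y\|\le\alpha.$$
Given $S$, draw $X^t$ independently from the law of $X$ given $S$ and $T=t$.

**Lemma 6.1 (Stable Partitions).** *On every instance and for every oracle, a $\xi$-stable partition with clipping level $\varepsilon$ has RMSE at most*
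$$O(\exp(\xi)\Delta)+\sum_{t\in\{0,1\}}\mathbb E\min\{2,L\|X-X^t\|\}.$$
*Moreover, for every measurable $F$,*
$$\Pr[(X^t,S)\in F]\le\sqrt{\exp(\xi)\Pr[(X,S)\in F]/\beta}.\tag{10}$$

*Proof.* By symmetry we treat only $t=1$. Let $\tilde X$ be the covariate of an independent treated unit from the good-local cell that contains $X$. The density of $S$ is $g=\mathbb EK_X$. Its sub-density on $\{T=1\}$ is $g_1\ge\beta\,\mathbb EK_{\tilde X}$. By Cauchy–Schwarz,
$$\mathbb E\frac1{e(S)}=\int\frac{g^2}{g_1}\le\frac1\beta\,\mathbb E\int\frac{K_X^2}{K_{\tilde X}}\le\frac{\exp(\xi)}\beta.\tag{11}$$
The law of $(X^1,S)$ has density $e(X)/e(S)$ with respect to that of $(X,S)$. This density has second moment at most $\mathbb E[1/e(S)]$, which proves (10).

Clipping at $\varepsilon$ keeps $|\tilde e(S)-e(S)|\le\varepsilon$ and ensures $\tilde e(S)\ge e(S)/2$. Hence $TY/\tilde e(S)$ has second moment at most $4\,\mathbb E[1/e(S)]$. Its mean is within $2\varepsilon\,\mathbb E[1/e(S)]$ of $\mathbb E[TY/e(S)]=\mathbb E\mu_1(X^1)$. The RMSE bound follows from (11) and Assumption 1. ∎

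We bound the *displacement* $\max_t\mathbb E\|X-X^t\|$ in two ways. If $S=X+W$ for independent noise $W$, then the triangle inequality and (10) give
$$\mathbb E\|X-X^t\|\le2\int_0^\infty\min\Big\{1,\sqrt{\exp(\xi)\Pr[\|W\|>u]/\beta}\Big\}\,du.\tag{12}$$
The second bound uses the number of cells in place of the dimension.

**Lemma 6.2 (Few Cells).** *Suppose $K$ is $\xi$-stable and $\int\sqrt{K_xK_y}\le\exp(-(\|x-y\|/\sigma)^\gamma)$ for all $x,y$, where $\gamma>0$ is a constant. Then the displacement is $O(\alpha+\sigma(\xi+\log k)^{1/\gamma})$.*

*Proof.* Choose a point $c_i$ in each good-local cell $C_i$. Fix $i,j$, and put $\zeta=\int\sqrt{K_{c_i}K_{c_j}}$ and $F=\{K_{c_j}\ge K_{c_i}\}$. Then $K_{c_i}(F)\le\zeta$ and $K_{c_j}(F^c)\le\zeta$.

Stability and Cauchy–Schwarz give $K_x(F)\le\sqrt{\exp(\xi)\zeta}$ for $x\in C_i$, and the same bound on $K_x(F^c)$ for $x\in C_j$. By (10),
$$\Pr[X\in C_i,X^t\in C_j]\le\Pr[X\in C_i,S\in F]+\Pr[X^t\in C_j,S\notin F]=O(\exp(\xi)\zeta^{1/4}).$$
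Summing over pairs with $\|c_i-c_j\|>u$ yields
$$\Pr[\|X-X^t\|>u+2\alpha]=O\big(k^2\exp(\xi-(u/\sigma)^\gamma/4)\big).$$
Integrating this tail, capped at one, proves the lemma. ∎

### 6.2 Constructing Stable Partitions

**Lemma 6.3.** *For each $\xi\ge1$, there is a data-independent $\xi$-stable partition of $\ell_p^d$ whose displacement on every instance is*
$$O\big(\alpha(1+h/\xi)^{1/p}(1+d/\xi)^{1/q-1/p}\big).$$

*Proof.* **Case A ($p\le2$ and $\log k<d$).** By Schoenberg's theorem [Sch38], for $0<p\le2$ there is a map $\Phi:\ell_p\to\ell_2$ with $\|\Phi(x)-\Phi(y)\|_2^2=\|x-y\|_p^p$. Let $S$ be $\sqrt{\xi/\alpha^p}\,\Phi(x)$ plus a sequence of independent standard Gaussians. Then
$$\int K_x^2/K_y=\exp\big(\xi\|x-y\|_p^p/\alpha^p\big),\qquad \int\sqrt{K_xK_y}=\exp\big(-\xi\|x-y\|_p^p/(8\alpha^p)\big).$$
Apply Lemma 6.2 with $\gamma=p$ and $\sigma=\alpha(8/\xi)^{1/p}$.

**Case B (all other cases with $p<\infty$).** Let $\psi(z)=(1+z^2)^{p/2}$, and let $f\propto\exp(-\psi)$ be a density on $\mathbb R$. Put $\chi(u)=\int f(z)^2/f(z+u)\,dz$.

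We have $\psi(z+u)\le\frac32\psi(z)+O(|u|^p)$, so $\log\chi(u)=O(|u|^p)$ for $|u|\ge1$. By the same inequality and dominated convergence, $\chi$ is smooth. It is even and $\chi(0)=1$, so $\log\chi(u)=O(u^2)$ for $|u|\le1$. Thus $\log\chi(u)=O(|u|^q+|u|^p)$ for all $u$.

Let $S=x+\sigma W$, where $W$ has independent coordinates with density $f$. Since $\|v\|_q\le d^{1/q-1/p}\|v\|_p$, this partition is $\xi$-stable for
$$\sigma=C\alpha\,\xi^{-1/p}(1+d/\xi)^{1/q-1/p}$$
with a large constant $C$. Also $\mathbb E\exp(\|W\|_p^p/2)\le\exp(O(d))$. So (12) bounds the displacement by $O(\sigma(d+\xi)^{1/p})$, which settles the case $\log k\ge d$.

If $\log k<d$, then $p>2$, and convexity gives
$$\tfrac12\big(\psi(z+u)+\psi(z-u)\big)\ge(1+z^2+u^2)^{p/2}\ge\psi(z)+|u|^p.$$
Hence $\int\sqrt{K_xK_y}\le\exp(-(\|x-y\|_p/(2\sigma))^p)$, and Lemma 6.2 applies.

**Case C ($p=\infty$).** We use bounded noise with a random width, so that a shifted copy at one width is dominated by the next width.

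Let $f_\rho(z)=\frac32\rho^{-3}(\rho-|z|)_+^2$. Suppose $|u|\le\gamma\le1$. Since $1-|z-u|\le1+\gamma-|z|$, we have $f_1(z-u)\le8f_{1+\gamma}(z)$. The square roots of these two densities differ by $O(\gamma)$ uniformly, and both vanish outside $[-2,2]$. Therefore
$$\int\frac{f_1(z-u)^2}{f_{1+\gamma}(z)}dz\le1+(1+\sqrt8)^2\int\Big(\sqrt{f_1(z-u)}-\sqrt{f_{1+\gamma}(z)}\Big)^2dz=1+O(\gamma^2).\tag{13}$$

Let $\sigma=C\alpha\sqrt{1+d/\xi}$. Draw $j\in\{0,1,\dots\}$ with probability $\pi_j\propto\exp(-\xi j/2)$. Add independent noise with density $f_{\sigma+j\alpha}$ to each coordinate of $x$. The label is the resulting vector, and it does not include $j$.

Write $K_x=\sum_j\pi_jK_x^j$. For $\|x-y\|_\infty\le\alpha$, Cauchy–Schwarz and a rescaling of (13) give
$$\int\frac{K_x^2}{K_y}\le\sum_j\frac{\pi_j^2}{\pi_{j+1}}\int\frac{(K_x^j)^2}{K_y^{j+1}}\le\exp\Big(\frac\xi2+O\Big(\frac{d\alpha^2}{\sigma^2}\Big)\Big)\le\exp(\xi)$$
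for a large constant $C$. The norm of the noise exceeds $\sigma+j\alpha$ with probability at most $\exp(-\xi j/2)$. By (12), the displacement is $O(\sigma)$. ∎

*Proof of Theorem 4.1(2).* Clipping at $1/2$ gives risk $O(1)$, so we may assume $\mathcal R<1$. Use Lemmas 6.1 and 6.3 with $\xi=\max\{1,\lambda/2\}$. Since $\exp(\lambda)\Delta\le3\Delta+\alpha L\Gamma$ and $\exp(\lambda/2)\ge\lambda\ge\lambda^{1/q}$,
$$\exp(\xi)\Delta=O(\Delta+\alpha L\Gamma/\lambda^{1/q}).$$
The displacement is $O(\alpha(1+\Gamma/\lambda^{1/q}))$ whenever $p\le2$, or $p=\infty$, or $d\le\xi$, or $\xi=O(h)$. If $k\ge n$, then $\xi=O(\log k)$, so one of the last two conditions holds. In the remaining case, $(1+h/\xi)^{1/p}$ exceeds $(h/\xi)^{1/p}$ by a factor $O(\lambda^{1/p})$. ∎

### 6.3 Proof of Proposition 1.2

Choose a maximal set of training covariates with pairwise distances greater than $\alpha$. Almost surely there are at most $k$ such *centers*. Assign $x$ to the center $c$ with probability proportional to $\exp(-\|x-c\|/(2\alpha))$.

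For $\|x-y\|\le\alpha$, we have $K_x\le\exp(1)K_y$ pointwise. So $K$ is 1-stable. Moreover, in the proof of Lemma 6.1, $g_1\ge\beta g/3$, and likewise for controls. The law of $(X^t,S)$ thus has density at most $3/\beta$ with respect to that of $(X,S)$. Given the training sample, the RMSE is therefore
$$O\big(\Delta+\mathbb E\min\{2,L\|X-S\|\}\big).$$

If the good-local cell of $x$ contains a training point, then some center is within $2\alpha$ of $x$. In that case $\Pr[\|x-S\|>2\alpha+u]\le k\exp(-u/(2\alpha))$, so these cells contribute $O(\alpha L\log(2k))$.

Let $p_i$ be the masses of the cells. By Minkowski's inequality, the total mass of cells with no training point has $L_2$ norm at most $\sum_ip_i\exp(-mp_i/2)\le k/m$. ∎

## 7 Proof of the Characterization for General Norms

We use the following result.

**Fact 7.1 ([AKR18, Theorem 1.2], with parameter $1/4$).** *Let $\mathbb X$ be a finite-dimensional normed space and let $D>1$. Suppose that $\|z-z'\|\le1$ can be distinguished from $\|z-z'\|>D$, with success probability $0.9$, from $b$-bit sketches of $z$ and $z'$ computed with shared randomness. Then $c(\mathbb X)=O(bD)$.*

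*Proof of Theorem 1.3.* For the upper bounds, take a linear map $\mathsf E$ with $\|x\|\le\|\mathsf Ex\|_{3/4}\le2c(\mathbb X)\|x\|$. Apply Case A of Lemma 6.3 to $\mathsf Ex$, with $p=3/4$, $\xi=1$, and $2c(\mathbb X)\alpha$ in place of $\alpha$. Lemmas 6.1 and 6.2 give the stated risk.

For the lower bound, we turn a procedure into a sketch. Let $\kappa=\max\{1,3\Pi(\mathbb X)\}$, which is $O(\Pi(\mathbb X))$ by Lemma 5.1. Take $\varepsilon=0$, $\alpha=1$, and $L=\Delta=1/\sqrt n$, with $n$ sufficiently large in terms of $\kappa$. Fix a data-independent procedure for $k=2$ with risk at most $R=\kappa/\sqrt n$.

Choose the lattice $\Lambda$ so fine that each $z\in\mathbb X$ is within $1/4$ of an outlier $z^-\in\Lambda$ and of an inlier $z^+\in\frac12\Lambda\setminus\Lambda$. All instances below have the same function $e(\cdot)$, and hence the same law of $K$. In this proof, $\int$ averages over $K$ and integrates over non-null labels. Put $r(z)=\int K_z$, and define the overlap
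$$\omega(x,y)=\int\min\{K_x,K_y\}.$$

*Step 1 (All points are kept at nearly the same rate).* A point mass at an inlier $y$ shows that $r(y)\ge1/2$. For inliers $y,y'$ at distance at least $2/L$, apply Lemma 5.2(2) with equal masses and $\mu=\pm1$. This gives $|r(y)-r(y')|\le24R$. Comparing any two inliers with a distant third one, we get $r(y)=r_0+O(R)$ for all inliers and a fixed $r_0\ge1/2$.

Now let $x=z^-$ and $y=z^+$, and let $y'$ be an inlier at distance at least $D$ from both. Give these points masses $u$, $v(1-u)$, and $(1-v)(1-u)$, where $0<u\le v/2\le1/4$. Assumption 2 holds with the cells $\{x,y\}$ and $\{y'\}$. Let $a=\min\{1,LD\}$. Lemma 5.2(2) with $\mu=a\mathbf 1_{\{y'\}}$ gives
$$F:=\int K_x\,\frac{(1-v)K_{y'}}{vK_y+(1-v)K_{y'}}=(1-v)(1-u)\big(r(x)-r_0\big)+O\Big(\frac R{au}\Big),\tag{14}$$
with the convention $0/0=0$. The left side does not depend on $u$. Taking $y'$ so distant that $a=1$, with $v=1/2$ and $u\in\{1/8,1/4\}$, shows that $r(x)=r_0+O(R)$.

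*Step 2 (Close points overlap).* Let $s=(48\kappa)^{-2}$, and suppose $\|z-z'\|\le1/2$. Put equal masses on $x=z^-$ and $y'=(z')^+$, which are within distance 1. If $K_{y'}<sK_x$ at a label, then $\iota<s$ there. So Lemma 5.2(1) gives
$$\int K_x\mathbf 1\{K_{y'}<sK_x\}\le6\kappa\sqrt s=1/8.$$
For large $n$ we have $r(x)\ge3/8$, and hence $\omega(x,y')\ge s/4$.

*Step 3 (Distant points overlap less).* Suppose $\|z-z'\|\ge D+1$, where $D\le\sqrt n$. Use (14) with $y'=(z')^+$, $v=s/32$, and $u=v/2$. By Step 1, $F=O(\kappa/(Dv))$.

Where $K_{y'}>vK_y$, the fraction in (14) is at least $1/3$. The remaining labels have $K_{y'}$-mass at most $v$. So $\omega(x,y')\le v+3F\le s/16$ for a suitable $D=O(\kappa^5)$.

*Step 4 (The sketch).* Draw $K$ with shared randomness. Then draw labels $S_x\sim K_x$ by correlated sampling [Bro97, KT02]: from a shared Poisson process of points (label, height, time), each $x$ takes the earliest point under the graph of $K_x$. Since $\max\{K_x,K_y\}$ has total mass at most 2,
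$$\omega(x,y)/2\le\Pr[S_x=S_y\ne N]\le\omega(x,y).$$
So $z^-$ and $(z')^+$ share a non-null label with probability at least $s/8$ in Step 2, and at most $s/16$ in Step 3.

By a Chernoff bound, $O(1/s)$ independent repetitions separate the two cases with probability $0.95$. The sketch of $z$ stores, for each repetition, $O(\log(1/s))$-bit hashes of the labels of $z^-$ and $z^+$, with flags for null labels. Hash collisions add at most $0.05$ to the error probability.

The sketch has size $O(\kappa^3)$ and approximation factor $O(\kappa^5)$. After rescaling, Fact 7.1 gives $c(\mathbb X)=O(\kappa^8)$. ∎
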